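\documentclass[10pt,oneside]{amsart}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\def\PP{{\mathbb P}}
\def\QQ{{\mathbb Q}}
\def\RR{{\mathbb R}}
\def\ZZ{{\mathbb Z}}
\def\one{{\mathbf 1}}
\def\ee{{\mathcal E}}
\def\nn{{\mathcal N}}
\def\tO{\widetilde O}
\def\lam{\lambda}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{trace}

\begin{document}

\title[Chromatic numbers of random subgraphs]{Conditioned Poisson counts\\ and the
chromatic numbers of random subgraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Random subgraph, chromatic number, Hoffman bound, planted coloring,
two-way tables, Poisson counts}

\begin{abstract}\normalsize
The paper carries the theorem of Achlioptas and Naor from the Erd\H os-R\'enyi graph to
random subgraphs of general graphs. Keep each edge of an $n$-vertex graph of maximum degree
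$D\ge n^\alpha$ with probability $d/D$, and fix an integer $k$ that is large in terms
of~$\alpha$. If $d\le(2k-1)\log k-3$ then the subgraph is $k$-colorable with probability
tending to one, whatever the structure of the graph. If the graph is regular with Hoffman
bound at least $k+1$, the same probability tends to zero for $d\ge(2k-1)\log k$. A Hoffman
bound of $k$ would not suffice. For regular graphs of such degree whose Hoffman bound is
large enough, the chromatic number of the subgraph is thus confined to two explicit values
for each large fixed~$d$, and to one value for most. The proof embeds the subgraph in an
array of Poisson counts conditioned to respect a hidden coloring. An inequality for the rows
of a two-way table then shows that the counts conceal the coloring in every neighborhood.
\end{abstract}
\maketitle

\section{Introduction}
Achlioptas and Naor~\cite{AN} proved that the Erd\H os-R\'enyi graph with $n$ vertices and
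edge probability $d/n$ is $k$-colorable, with probability tending to one, when
$d<2(k-1)\log(k-1)$. A first moment calculation rules out $k$-colorings when $d$ is at least
$$
d_k:=(2k-1)\log k .
$$
The two bounds leave only two possible values for the chromatic number~$\chi$. Coja-Oghlan
and Vilenchik~\cite{CV} later raised the first bound to $d_k-2\log2-o(1)$ as $k\to\infty$,
which leaves a single value for most~$d$. Hartigan, Pollard and Tatikonda~\cite{HPT} bounded
the second moment from~\cite{AN} by an exponential moment of the $\chi^2$ statistic for a
table of conditioned Poisson counts. They controlled its tails one row at a time.

An inequality for a single row makes no reference to the complete graph, which suggests that
the theorem might not need the complete graph either. The remaining steps of the usual proof
do need it. For a random subgraph of a general graph, no single table describes how two
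colorings overlap, the ratio of the second moment to the squared first moment need not be
bounded, and the sharp threshold theorem of~\cite{AF} does not apply.

In this paper we show that the conclusion survives. More precisely, let $W=(w_{uv})$ be a
symmetric $n\times n$ matrix with zero diagonal and entries in $[0,p]$. Write $G(W)$ for the
graph that contains each edge $uv$ independently with probability~$w_{uv}$. The following
results hold for a suitably large absolute constant~$C$.

\begin{theorem}\label{upper}
For each $\delta\in(0,1]$ there is a $k_0(\delta)$ with the following property. If
$k\ge k_0(\delta)$ and $p\le k^{-C}$, and if every row sum of $W$ is at most $d_k-2-\delta$,
then
$$
\PP\{\chi(G(W))>k\}\le n\,p^{\delta k/(C\log k)} .
$$
\end{theorem}

\begin{theorem}\label{lower}
Suppose $k$ is large enough and $p\le k^{-C}$. If the average row sum $d$ of $W$ is at
least~$d_k$, and no eigenvalue of $W$ is smaller than $-d/k$, then
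$$
\PP\{\chi(G(W))\le k\}\le 2\exp(-n/k^4).
$$
\end{theorem}

The Hoffman bound of a $D$-regular graph with least eigenvalue $\lam_{\min}$ is the number
$1+D/|\lam_{\min}|$. It is a lower bound for the chromatic number~\cite{Hoffman}.

\begin{corollary}\label{values}
Fix $\alpha>0$. Let $H$ be a $D$-regular graph on $n$ vertices with $D\ge n^\alpha$, and
form $G$ by keeping each edge independently with probability $d/D$. Suppose that $d$ exceeds
a suitable constant depending on~$\alpha$ and that $d\le D^{1/(C+1)}$. Define $k$ by
$d_{k-1}\le d<d_k$, and suppose that the Hoffman bound of $H$ is at least~$k$. Then, with
probability tending to one as $n\to\infty$,
$$
\chi(G)\in\{k,k+1\},\qquad\text{and}\qquad \chi(G)=k\quad\text{if }d\le d_k-3 .
$$
\end{corollary}

To deduce the Corollary, note that $p=d/D$ is at most $d^{-C}$ and at most $n^{-\alpha/2}$.
Apply Theorem~\ref{lower} with $k-1$ colors, and Theorem~\ref{upper} with $\delta=1$ and
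either $k+1$ or $k$ colors. The interval $[d_{k-1},d_k)$ has length about $2\log k$, so the
values of $d$ that are left undecided form a set of density zero.

No expansion is required of~$H$. The Corollary covers Hamming and Kneser graphs of fixed
dimension over a growing alphabet, line graphs of regular graphs of polynomial degree,
nonbipartite Ramanujan graphs of polynomial degree, and complete multipartite graphs with at
least $k$ equal parts.

Theorem~\ref{lower} shows that the bound on row sums in Theorem~\ref{upper} is best possible
up to the additive constant. (For the complete graph itself, the constant $2\log2$
of~\cite{CV} is better than our~$2$.) The eigenvalue bound $-d/k$ cannot be relaxed to
$-d/(k-1)$, which is the value for a complete $k$-partite graph with equal parts. Some
relation between $n$ and $p$ is also unavoidable. If $H$ consists of many more than
$p^{-k(k+1)/2}$ disjoint cliques then $G$ will usually contain a $K_{k+1}$. The best exponent
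in Theorem~\ref{upper} therefore has order between $k/\log k$ and~$k^2$. We have not tried to
make $C$ small.

Earlier results beyond the complete graph are less precise or need more structure. Bounds for
locally sparse graphs, such as Molloy's~\cite{Molloy} for triangle-free graphs, use about
$d/\log d$ colors, twice the number in Theorem~\ref{upper}. Martinsson, Panagiotou, Su and
Truji\'c~\cite{MPST} and Isaev and Kang~\cite{IK} found the chromatic number of fairly dense
block models up to a factor $1+o(1)$. Nir and P\'erez-Gim\'enez~\cite{NP} adapted the second
moment method to random lifts of a fixed regular graph. Berkowitz et al.~\cite{BDLRT} used
Hoffman's inequality to bound the expected chromatic number of a random subgraph from below.

We borrow several ideas. Planted colorings were compared with random graphs in~\cite{AC}
and~\cite{BCE}, and a planted model is central to the recent work~\cite{AV} on
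satisfiability. Banks et al.~\cite{BMNN} used a second moment to show that a planted
partition cannot be recovered. Our edge by edge embedding is of the kind devised for random
regular graphs in~\cite{KV} and~\cite{DFRS}. The short descriptions of vertex sets in
Section~\ref{local} are in the spirit of Kleitman and Winston~\cite{KW}.

Section~\ref{facts} collects some elementary facts. Section~\ref{heuristics} explains the
embedding and reduces Theorem~\ref{upper} to a statement about the two-way tables formed by
two colorings of a neighborhood. That statement is proved in Section~\ref{local}, and
Theorem~\ref{lower} in Section~\ref{first.moment}. Both proofs depend on a refinement
(Lemma~\ref{row}) of the row inequality from~\cite{HPT}, which we leave to
Section~\ref{delicate}.

\section{Facts about Poisson counts and relative entropy}\label{facts}
We write $\PP$ for both probabilities and expectations, and $|\cdot|$ for the Euclidean norm
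or the size of a set. Let $e_1,\dots,e_k$ be the usual basis for $\RR^k$ and put
$\pi=(1/k,\dots,1/k)$. Call a vector \emph{centered} if its coordinates sum to zero. As
in~\cite{HPT}, let $h(t)=(1+t)\log(1+t)-t$, a nonnegative function on $[-1,\infty)$. For a
probability vector~$x$ and for $g\in\RR^k$ define
$$
K(x)=\sum\nolimits_j x(j)\log(kx(j))\qquad\text{and}\qquad
\varphi(g)=\log\Bigl(\frac1k\sum\nolimits_j e^{g(j)}\Bigr).
$$
The function $\varphi$ is convex, with
\begin{equation}
\varphi(g)=\max\nolimits_x\bigl(\langle g,x\rangle-K(x)\bigr).\label{gibbs}
\end{equation}
From $e^t-1-t\le\frac12t^2e^{\max(t,0)}$ we get
\begin{equation}
\varphi(g)\le\frac{|g|^2}{2k}\exp\bigl(\max\nolimits_j g(j)\bigr)
\qquad\text{for centered $g$.}\label{phi.local}
\end{equation}
Pinsker's inequality implies $K(x)\ge\frac12|x-\pi|^2$. If some coordinate of $x$ equals
$1-t$ then Jensen's inequality, applied to the other coordinates, gives
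\begin{equation}
K(x)\ge\log k+(1-t)\log(1-t)+t\log(t/k).\label{K.lower}
\end{equation}

For $c\le1$, the Poisson$(\lam(1-c))$ distribution has density
$\ell_c(y)=e^{\lam c}(1-c)^y$ with respect to the Poisson$(\lam)$ distribution, where $0^0=1$.

\begin{lemma}\label{poisson}
\begin{enumerate}
\item[(i)] If $Y$ is Poisson$(\lam)$ and $\theta>0$ then
$$
\PP\,\ell_c(Y)\ell_{c'}(Y)\theta^Y
=\exp\bigl(\lam\left[(\theta-1)(1-c-c')+\theta cc'\right]\bigr).
$$
\item[(ii)] If the $Y_i$ are independent Poisson$(\lam_i)$, with $\sum_i\lam_i\le\Lambda$, and
if all $|c_i|\le1$, then
$$
\PP\Bigl\{\sum\nolimits_i c_i(Y_i-\lam_i)\ge t\Bigr\}\le\exp\bigl(-t^2/(4\Lambda)\bigr)
\qquad\text{for }0\le t\le2\Lambda .
$$
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), use $\PP z^Y=e^{\lam(z-1)}$ with $z=\theta(1-c)(1-c')$. For (ii), the inequality
$e^z\le1+z+z^2$ on $[-1,1]$ bounds the moment generating function of the sum by
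$\exp(s^2\Lambda)$ for $0\le s\le1$. Take $s=t/(2\Lambda)$.
\end{proof}

We also need the bounded difference inequality~\cite{McD}. If a function $f$ of independent
variables changes by at most $c_i$ when the $i$th variable is changed, then
\begin{equation}
\PP\{f\ge\PP f+t\}\le\exp\Bigl(-2t^2\big/\sum\nolimits_i c_i^2\Bigr)
\qquad\text{for }t\ge0.\label{bdd}
\end{equation}

\section{Heuristics and the reduction of Theorem~\ref{upper} to two-way tables}
\label{heuristics}
Fix $\delta$. From now on $k$ is large in terms of~$\delta$, and $o(1)$ refers to
$k\to\infty$, uniformly in all other quantities. Define
$$
\Delta=d_k-2-\delta/4,\qquad \beta=\frac{k\Delta}{(k-1)^2},\qquad
\gamma=p^{1/12},\qquad L=k\log(1/p).
$$
Theorem~\ref{upper} is trivial if $\log n>L$, so in proving it we assume $\log n\le L$.
Write $\tO(t)$ for a quantity bounded in absolute value by $L^bt$, where $b$ is an absolute
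constant that does not depend on~$C$. Because $p\le k^{-C}$, a large enough $C$ makes each of
the finitely many factors $L^b$ that arise smaller than $p^{-1/1000}$. Comparisons between
different powers of~$p$ below all rely on this fact.

Call a symmetric matrix $\lam$ with zero diagonal \emph{admissible} if its entries lie in
$[0,2p]$ and its row sums are at most $\Delta-\delta/4$. It defines a \emph{planted model},
as follows. Give the vertices independent colors $\sigma_v$, uniform on $\{1,\dots,k\}$. Take
independent Poisson counts $Y_{uv}$, one for each unordered pair, with means
$a_{uv}=k\lam_{uv}/(k-1)$. Given $\sigma$, condition these counts to vanish whenever
$\sigma_u=\sigma_v$. Thus, given~$\sigma$, they are independent Poisson variables with means
$$
\lam_{uv}(1-c^\sigma_{uv}),\qquad\text{where }
c^\sigma_{uv}:=\frac k{k-1}\Bigl(\one\{\sigma_u=\sigma_v\}-\frac1k\Bigr).
$$
The pairs with $Y_{uv}\ge1$ always form a $k$-colorable graph. We will embed $G(W)$ in that
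graph.

Put $\eps=\delta/(5\log k)$ and choose $\lam$ so that
$$
1-e^{-a_{uv}}=\frac{w_{uv}}{1-(1+\eps)/k}.
$$
Then $a_{uv}\le2p$ and $\lam_{uv}=w_{uv}(1+O(p))(k-1)/(k-1-\eps)$. Each row sum of $\lam$
exceeds the corresponding sum for $W$ by at most $2\eps\log k+o(1)<\delta/2$, so $\lam$ is
admissible.

Label the vertices $1,\dots,n$ and reveal the counts $Y_{uv}$, for $v<u$, in lexicographic
order of $(u,v)$. Let $t_{uv}$ be the conditional probability that $\sigma_u=\sigma_v$, given
the earlier counts. The conditional probability that $Y_{uv}\ge1$ equals
$(1-t_{uv})(1-e^{-a_{uv}})$, which is at least $w_{uv}$ if
\begin{equation}
t_{uv}\le(1+\eps)/k.\label{task}
\end{equation}
Use a fresh uniform variable for each pair to decide both whether $Y_{uv}\ge1$ and whether
$uv$ is an edge of~$G(W)$. If (\ref{task}) holds for all pairs then $G(W)$ is a subgraph of
the planted graph. It therefore suffices to bound the probability, in the planted model, that
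(\ref{task}) ever fails.

Inequality~(\ref{task}) says that the counts reveal little about~$\sigma$. To measure what
they reveal, let $\tau$ be a second coloring, drawn from the conditional distribution of
$\sigma$ given $Y$, independently of $\sigma$ given~$Y$. Cross-classify the potential
neighbors of a vertex by their two colors. We hope to find a nearly flat table.

Suppose instead that one row of the table is proportional to a probability vector~$x$.
Heuristically, the row costs $K(x)$ per vertex in entropy, while a second moment calculation
rewards it with $\frac12\beta|x-\pi|^2$ per vertex, a multiple of its $\chi^2$ statistic. The
inequality in~\cite{HPT} shows that the cost prevails if $\Delta<2(k-1)\log(k-1)$. That range
is too short by about $\log k$. When $x$ is close to a point mass, the second moment is
inflated by graphs that have too many edges. We compensate by discounting each such edge by a
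factor~$\theta$. The next Lemma, proved in Section~\ref{delicate}, says that the discount
works. It also allows for a small perturbation~$z$.

\begin{lemma}\label{row}
For a probability vector $x$, let $\theta=\theta(x)$ equal $1-1/k$ if $\max_jx(j)>0.9$ and
equal $1$ otherwise. If $k$ is large in terms of $\delta$ then, for each centered $z$ with
$|z|\le k^{-2}$,
$$
\varphi\bigl(\theta\beta(x-\pi)+z\bigr)+\Delta(\theta-1-\log\theta)\le K(x)+2|z|^2/k .
$$
\end{lemma}

In Section~\ref{local} the Lemma will yield Theorem~\ref{flat}, which makes the flatness of
the tables precise. For the rest of this Section we take that Theorem for granted and
deduce~(\ref{task}).

Fix $u$. Write $\mu$ for the conditional distribution of $(\sigma_v:v<u)$ given the counts
among those vertices. Put $a_v=a_{uv}$, so that $\sum_va_v\le2\Delta$, and put
$y_v=\one\{\sigma_v=1\}$. By symmetry between the colors, $\mu y_v=1/k$. Define
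$\zeta=\exp(-\frac12p^{-1/2})$. Except on an event of probability at most $2\zeta$,
\begin{gather}
(\mu\otimes\mu)\Bigl\{\Bigl|\sum\nolimits_{v<u}a_v(y_v-1/k)(y'_v-1/k)\Bigr|>3\gamma\Delta\Bigr\}
\le\zeta,\label{reg1}\\
\mu\Bigl\{\max_{w\le u}\Bigl|\sum\nolimits_{v<w}a_v(y_v-1/k)\Bigr|>\gamma\Bigr\}\le\zeta,
\label{reg2}
\end{gather}
where the prime refers to the second coordinate. Indeed, Markov's inequality applies because
each left-hand side has expectation at most~$\zeta^2$. For (\ref{reg1}) that bound is
Theorem~\ref{flat} for the vertices that precede~$u$. For (\ref{reg2}),
inequality~(\ref{bdd}) gives the bound $2n\exp(-\gamma^2/(2p\Delta))$. Condition now on a
$\mu$ that satisfies both inequalities.

For a set $S$ of earlier vertices, write $\mu_S$ for $\mu$ conditioned on
$\{y_v=0\text{ for all }v\in S\}$, and put $t_w(S)=\mu_Sy_w$. Define
$$
m=\lfloor p^{-1/100}\rfloor,\qquad \eta=p^{1/50},\qquad r=\lfloor\eps k/20\rfloor .
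$$
Call $S$ \emph{light} if the conditioning event has $\mu$-probability at least $2^{-m}$. For a
light $S$ and a vertex $w<u$, the covariance of $y_w$ and $y_v$ under $\mu_S$ is
$$
\kappa_{wv}(S)=\mu_S\bigl[(y_w-t_w(S))(y_v-1/k)\bigr].
$$
Write its square as an integral with respect to $\mu_S\otimes\mu_S$. Because
$|y_w-t_w(S)|\le1$, inequality~(\ref{reg1}) gives
$$
\sum\nolimits_v a_v\kappa_{wv}(S)^2\le3\gamma\Delta+2\Delta4^m\zeta\le4\gamma\Delta .
$$
The sum of the $a_v$ over $E(S,w):=\{v:|\kappa_{wv}(S)|>\eta\}$ is therefore at most
$4\gamma\Delta/\eta^2$. If $S$ is not light, take $E(S,w)$ to be empty.

Let $v_1<v_2<\cdots$ be the vertices $v<u$ with $Y_{uv}\ge1$, and put
$S_j=\{v_1,\dots,v_j\}$. There are more than $m$ of them with probability at most
$(2\Delta)^m/m!\le e^{-m}$. Call step $j$ \emph{exceptional for $w$} if
$v_j\in E(S_{j-1},w)$. Given all the counts up to the one for $v_{j-1}$, each later $Y_{uv}$
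is positive with probability at most~$a_v$, so step $j$ is exceptional with probability at
most $4\gamma\Delta/\eta^2$. The probability that at least $r$ of the first $m$ steps are
exceptional for $w$ is thus at most
$$
(4m\gamma\Delta/\eta^2)^r\le p^{r/40}.
$$

Suppose there are at most $m$ steps, fewer than $r$ of which are exceptional for any one~$w$.
We show by induction that each $S_j$ is light and that
\begin{equation}
t_w(S_j)\le(1+\eps/2)/k\qquad\text{for all }w<u.\label{induct}
\end{equation}
Both claims hold for the empty set~$S_0$. If they hold before step $j$ then the conditioning
event for $S_j$ has probability $\prod_{i\le j}(1-t_{v_i}(S_{i-1}))\ge2^{-m}$. For
$S=S_{i-1}$ and $v=v_i$, with $i\le j$,
$$
t_w(S_i)-t_w(S)=\frac{-\kappa_{wv}(S)}{1-t_v(S)}
\qquad\text{and}\qquad -\kappa_{wv}(S)\le t_w(S)t_v(S)\le\frac4{k^2}.
$$
An exceptional step increases $t_w$ by at most $5/k^2$ and any other step increases it by at
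most~$2\eta$. The total increase is at most $5r/k^2+2m\eta\le\eps/(2k)$, which completes the
induction.

The zero counts also carry a little information. By symmetry, $t_{uw}$ is the expectation of
$y_w$ given the earlier counts and the event $\{\sigma_u=1\}$. By Bayes's rule,
$$
t_{uw}=\frac{\mu_S(\omega y_w)}{\mu_S\,\omega},\qquad\text{where }
\omega=\exp\Bigl(\sum\nolimits_{v<w}a_v(y_v-1/k)\Bigr)
$$
and $S$ is the set of those $v_j$ that precede~$w$. We always have $\omega\le e^{2\Delta}$.
By~(\ref{reg2}), we have $|\log\omega|\le\gamma$ outside a set of $\mu_S$-probability at most
$2^m\zeta$. From~(\ref{induct}),
$$
t_{uw}\le\frac{e^\gamma(1+\eps/2)/k+e^{2\Delta}2^m\zeta}{e^{-\gamma}(1-2^m\zeta)}
\le\frac{1+\eps}k .
$$

Sum over $u$. The probability that (\ref{task}) ever fails is at most
$$
n\bigl(2\zeta+e^{-m}+np^{r/40}\bigr)\le4n^2p^{r/40}.
$$
Being a probability, it is also at most the square root, $2np^{r/80}$, which is less than
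$np^{\delta k/(10^4\log k)}$. Theorem~\ref{upper} follows.

\section{Local theory for conditioned Poisson counts}\label{local}
Throughout this Section, $(\sigma,Y)$ comes from the planted model for an admissible~$\lam$ on
a vertex set~$V$, with $|V|\le n$ and $\log n\le L$. The second coloring $\tau$ is defined as
in Section~\ref{heuristics}. Notice that $\tau$, like~$\sigma$, is uniformly distributed.

\begin{theorem}\label{flat}
For weights $a_v\in[0,2p]$ with $\sum_{v\in V}a_v\le2\Delta$,
$$
\PP\Bigl\{\Bigl|\sum\nolimits_v a_v\bigl(\one\{\sigma_v=1\}-1/k\bigr)
\bigl(\one\{\tau_v=1\}-1/k\bigr)\Bigr|>3\gamma\Delta\Bigr\}\le\exp(-p^{-1/2}).
$$
\end{theorem}

The proof, which comes at the end of the Section, needs three lemmas. The first is a second
moment calculation that involves only the pairs meeting a given set~$A$. The second finds a
set $A$, with a short description, that absorbs all serious departures from flatness. The
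third shows that no single description is likely to apply.

\begin{lemma}\label{exponential}
Fix $A\subseteq V$. For $u\in A$ let $g_u\in\RR^k$ be a function of $\sigma$ and
$(\tau_v:v\notin A)$. For each pair that meets $A$ let $\theta_{uv}>0$ be a function
of~$\sigma$. With $\sum'$ denoting a sum over those unordered pairs, define
\begin{align*}
F&=\sum\nolimits_{u\in A}\bigl(g_u(\tau_u)-\varphi(g_u)\bigr),\qquad\qquad
R=\sum\nolimits'Y_{uv}\log\theta_{uv},\\
\ee&=\sum\nolimits'\lam_{uv}\bigl[(\theta_{uv}-1)(1-c^\sigma_{uv}-c^\tau_{uv})
+\theta_{uv}c^\sigma_{uv}c^\tau_{uv}\bigr].
\end{align*}
Then $\PP\exp\bigl(\frac12(F+R-\ee)\bigr)\le1$.
\end{lemma}
\begin{proof}
Argue conditionally on the counts for pairs that miss~$A$. Let $\QQ$ be the resulting
distribution of~$\sigma$. Under $\QQ$ the colors in $A$ are uniform and independent, of each
other and of the colors outside~$A$.

Let $\PP_0$ make the remaining counts independent Poisson$(\lam_{uv})$. Given $\sigma$, those
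counts have a density $\ell_\sigma$ with respect to~$\PP_0$, a product of factors like those in
Lemma~\ref{poisson}. Their marginal density is $Z=\QQ\ell_\sigma$, whence $\PP(1/Z)\le1$.
The joint density of $\sigma$, $\tau$ and the counts, with respect to
$\QQ\otimes\QQ\otimes\PP_0$, is $\one\{Z>0\}\ell_\sigma\ell_\tau/Z$.
Lemma~\ref{poisson}(i) gives $\PP_0(\ell_\sigma\ell_\tau e^R)=e^{\ee}$. Thus
$$
\PP\bigl(Ze^{F+R-\ee}\bigr)\le(\QQ\otimes\QQ)e^F=1,
$$
the last equality coming from an integration over $(\tau_u:u\in A)$. The Cauchy-Schwarz
inequality combines the two bounds.
\end{proof}

For $B\subseteq V$ and a color $i$, define
$$
X_i(B)=\sum\nolimits_{v\in B}\bigl(\one\{\sigma_v=i\}-1/k\bigr)(e_{\tau_v}-\pi),
$$
the $i$th row of the doubly centered table for~$B$. It is a centered vector in
$k^{-2}\ZZ^k$, with length at most~$|B|$. Let $\nn$ consist of all the level sets
$\{v:\lam_{uv}>t\}$ and $\{v:a_v>t\}$, for $u\in V$ and $t\ge0$. There are at most $(n+1)^2$
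of them. Define
$$
\nu=p^{1/5},\qquad\rho=p/\nu^2=p^{3/5},\qquad
M_{uv}=(k/\Delta)\lam_{uv}\one\{\sigma_u=\sigma_v\}.
$$

A \emph{record} consists of the following data.
\begin{itemize}
\item A nonempty sequence $N_1,\dots,N_q$ from $\nn$, for which each of the sets
$B_l=N_l\setminus\bigcup_{j<l}N_j$ has more than $\gamma/p$ elements. We put
$A=\bigcup_lB_l$ and call $s=|A|$ the size of the record.
\item For each $l$, a color $i_l$ and a centered vector $\xi_l\in k^{-2}\ZZ^k$ with
$0<|\xi_l|\le n$.
\item A set $T\subseteq A$ with $|T|\le3\rho s$, and a color $j_v$ for each $v\in T$.
\end{itemize}
Each triple $(N_l,i_l,\xi_l)$ and each pair $(v,j_v)$ can be chosen in $\exp(\tO(1))$ ways, and
$1\le q\le ps/\gamma\le\rho s$. There are therefore at most $\exp(\tO(\rho s))$ records of
size~$s$.

Given a record, define for each $u\in A$
\begin{align*}
x_u&=\pi+\sum\nolimits_{v\in A}M_{uv}(e_{\tau_v}-\pi),\qquad\qquad
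\tilde x_u=\pi+\rho^{-1}\sum\nolimits_{v\in T}M_{uv}(e_{j_v}-\pi),\\
f_u&=\frac{k^2}{(k-1)^2}\sum\nolimits_{v\notin A}\lam_{uv}
\bigl(\one\{\sigma_v=\sigma_u\}-1/k\bigr)(e_{\tau_v}-\pi).
\end{align*}
Think of $x_u$ as the row of the table that $u$ sees inside $A$, of $\tilde x_u$ as an estimate
for that row, and of $f_u$ as the influence from outside. Let $\hat x_u$ be the point closest
to $\tilde x_u$ in the convex set of probability vectors whose coordinates are all at
least~$\nu$. For a fixed record, $\hat x_u$ depends only on~$\sigma$.

Say that the record \emph{fits} $(\sigma,\tau)$ if
\begin{enumerate}
\item[(a)] $X_{i_l}(B_l)=\xi_l$ and $|\xi_l|\ge\gamma|B_l|$ for each $l$;
\item[(b)] $|f_u|\le2\gamma\Delta$ for each $u\in A$;
\item[(c)] all row sums of $M$ are at most $1$, and
$\sum_{u\in A}|\hat x_u-x_u|\le(k+3)\nu s$.
\end{enumerate}

\begin{lemma}\label{exists}
If the event in Theorem~\ref{flat} occurs and all row sums of $M$ are at most~$1$, then some
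record fits.
\end{lemma}
\begin{proof}
Start with $A$ empty. As long as there are an $N\in\nn$ and a color $i$ for which
$B=N\setminus A$ satisfies
$$
|X_i(B)|>\gamma(|B|+1/p),
$$
add $B$ to $A$ and append $(N,i,X_i(B))$ to the record. Each such $B$ has more than $\gamma/p$
elements, and (a) holds.

Let $(b_v)$ be either a row of $\lam$ or the vector $(a_v)$. When the procedure stops we have,
for every~$i$,
\begin{align*}
\Bigl|\sum\nolimits_{v\notin A}b_v\bigl(\one\{\sigma_v=i\}-1/k\bigr)(e_{\tau_v}-\pi)\Bigr|
&=\Bigl|\int_0^{2p}X_i\bigl(\{v:b_v>t\}\setminus A\bigr)\,dt\Bigr|\\
&\le\gamma\Bigl(\sum\nolimits_vb_v+2\Bigr).
\end{align*}
The rows of $\lam$ give~(b). The vector $(a_v)$ shows that $A$ is not empty, for otherwise the
event in the Theorem could not occur.

Keep $\sigma$ and $\tau$ fixed. Put each $v\in A$ into $T$ independently with
probability~$\rho$, and let $j_v=\tau_v$. Then $\tilde x_u$ has mean $x_u$ and mean squared
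error at most
$$
\rho^{-1}\sum\nolimits_vM_{uv}^2\le2kp/(\rho\Delta)\le\nu^2 .
$$
By Markov's inequality, some $T$ has $|T|\le3\rho s$ and
$\sum_u|\tilde x_u-x_u|\le3\nu s$. The bound on row sums makes $x_u$ a probability vector. It
lies within distance $k\nu$ of $(1-k\nu)x_u+k\nu\pi$, which belongs to the convex set.
Projection onto a convex set does not increase distances, so
$|\hat x_u-x_u|\le|\tilde x_u-x_u|+k\nu$, which gives~(c).
\end{proof}

\begin{lemma}\label{unlikely}
A fixed record of size $s$ fits with probability at most $5\exp(-\nu^2s/(4\Delta^2))$.
\end{lemma}
\begin{proof}
For $u\in A$ let $\theta_u=\theta(\hat x_u)$, as in Lemma~\ref{row}. Put
$\theta_{uv}=(\theta_u+\theta_v)/2$ if both vertices lie in $A$, and $\theta_{uv}=1$ otherwise.
For $u\in B_l$ define
\begin{align*}
z_u&=k^{3/2}\gamma\bigl(\one\{\sigma_u=i_l\}-1/k\bigr)\,\xi_l/|\xi_l|,\\
g_u&=\tfrac12\theta_u\beta(\hat x_u-\pi)+f_u+z_u
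+\tfrac12\sum\nolimits_{v\in A}M_{uv}\log(k\hat x_v),
\end{align*}
with the logarithm taken coordinate by coordinate. These choices are permitted in
Lemma~\ref{exponential}. For the rest of the proof, sums over $u$ and $v$ run over~$A$.

Each of the following five inequalities fails with probability at most
$\exp(-\nu^2s/(4\Delta^2))$:
\begin{gather}
\sum\nolimits_u\Bigl|\sum\nolimits_v\lam_{uv}(e_{\sigma_v}-\pi)\Bigr|\le\nu s,\qquad
\sum\nolimits_u\Bigl|\sum\nolimits_v\lam_{uv}(e_{\tau_v}-\pi)\Bigr|\le\nu s,\label{T1}\\
\sum\nolimits_l\sum\nolimits_{u\in B_l}\bigl(\one\{\sigma_u=i_l\}-1/k\bigr)^2\le2s/k,\label{T2}\\
R\ge\sum\nolimits_{u<v}\lam_{uv}(1-c^\sigma_{uv})\log\theta_{uv}-\nu s,\label{T3}\\
F+R-\ee\le\nu s.\label{T4}
\end{gather}
Each sum in (\ref{T1}) has mean at most $s\sqrt{2p\Delta}\le\nu s/2$ and changes by at most
$\sqrt2\Delta$ when one color is changed, so (\ref{bdd}) applies. It also applies
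to~(\ref{T2}), whose terms are independent, lie in $[0,1]$, and have means at most $1/k$.
For~(\ref{T3}) use Lemma~\ref{poisson}(ii) conditionally on~$\sigma$, with
$\Lambda=\Delta s$. For~(\ref{T4}) use Lemma~\ref{exponential} and Markov's inequality.

It remains to show that the record cannot fit when all five inequalities hold. Suppose that it
does. We first bound $\ee-R$ from above. The pairs with just one vertex in $A$ contribute
$\sum_uf_u(\tau_u)$ to~$\ee$. By symmetry in $u$ and $v$, the other pairs contribute
$$
\tfrac12\sum\nolimits_u\sum\nolimits_v\lam_{uv}
\bigl[(\theta_u-1)(1-c^\sigma_{uv}-c^\tau_{uv})+\theta_uc^\sigma_{uv}c^\tau_{uv}\bigr].
$$
From the definitions,
$$
\sum\nolimits_v\lam_{uv}c^\sigma_{uv}c^\tau_{uv}
=\beta\bigl(x_u(\tau_u)-1/k\bigr)-\frac1{k-1}\sum\nolimits_v\lam_{uv}c^\tau_{uv}.
$$
By~(\ref{T1}), both $\sum_u|\sum_v\lam_{uv}c^\sigma_{uv}|$ and
$\sum_u|\sum_v\lam_{uv}c^\tau_{uv}|$ are at most $2\nu s$. Write
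$\Delta_u=\sum_v\lam_{uv}\le\Delta$. With the help of~(c), we get
$$
\ee=\sum\nolimits_u\Bigl[\tfrac12\Delta_u(\theta_u-1)
+\tfrac12\theta_u\beta\bigl(\hat x_u(\tau_u)-1/k\bigr)+f_u(\tau_u)\Bigr]+\tO(\nu s).
$$
Because $\log\theta_{uv}\ge\frac12(\log\theta_u+\log\theta_v)$ and $c^\sigma_{uv}\le1$,
inequalities (\ref{T3}) and~(\ref{T1}) give
$R\ge\frac12\sum_u\Delta_u\log\theta_u-\tO(\nu s)$. The quantity
$\Theta_u:=\theta_u-1-\log\theta_u$ is nonnegative, and so
\begin{equation}
\ee-R\le\sum\nolimits_u\Bigl[\tfrac12\Delta\Theta_u
+\tfrac12\theta_u\beta\bigl(\hat x_u(\tau_u)-1/k\bigr)+f_u(\tau_u)\Bigr]+\tO(\nu s).
\label{energy}
\end{equation}

Next we bound $F$ from below. The $\xi_l$ are centered, so (a) gives
\begin{equation}
\sum\nolimits_uz_u(\tau_u)=k^{3/2}\gamma\sum\nolimits_l|\xi_l|\ge k^{3/2}\gamma^2s.\label{gain}
\end{equation}
By the symmetry of $M$ and the bound on its row sums, $\sum_uM_{uv}e_{\tau_u}$ equals $x_v$
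minus a nonnegative multiple of~$\pi$. Jensen's inequality gives
$\langle\pi,\log(k\hat x_v)\rangle\le0$. Hence
\begin{equation}
\sum\nolimits_u\sum\nolimits_vM_{uv}\log\bigl(k\hat x_v(\tau_u)\bigr)
\ge\sum\nolimits_v\langle x_v,\log(k\hat x_v)\rangle
\ge\sum\nolimits_vK(\hat x_v)-\tO(\nu s).\label{entropy}
\end{equation}
The last step uses (c) and the bound $\log(1/\nu)$ for the absolute values of the coordinates
of $\log(k\hat x_v)$.

The convex function $\varphi$ vanishes at $0$ and at each $\log(k\hat x_v)$. It is therefore
at most zero at $\sum_vM_{uv}\log(k\hat x_v)$. The vector $2f_u+2z_u$ is centered and, by~(b),
has length less than~$k^{-2}$. Convexity and Lemma~\ref{row} give
\begin{align}
\varphi(g_u)&\le\tfrac12\varphi\bigl(\theta_u\beta(\hat x_u-\pi)+2f_u+2z_u\bigr)\notag\\
&\le\tfrac12K(\hat x_u)-\tfrac12\Delta\Theta_u+\frac8k\bigl(|f_u|^2+|z_u|^2\bigr).\label{norm}
\end{align}
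From (b) we have $\sum_u|f_u|^2\le16k^2(\log k)^2\gamma^2s$, and from (\ref{T2}) we have
$\sum_u|z_u|^2\le2k^2\gamma^2s$.

Combine (\ref{energy}), (\ref{gain}), (\ref{entropy}) and~(\ref{norm}). The terms that involve
$\beta$, $f_u(\tau_u)$, $K$ and $\Theta_u$ all cancel, leaving
$$
F+R-\ee\ge\bigl(k^{3/2}-128k(\log k)^2-16k\bigr)\gamma^2s-\tO(\nu s).
$$
As $\gamma^2=p^{1/6}$ and $\nu=p^{1/5}$, this bound contradicts~(\ref{T4}).
\end{proof}

We can now prove Theorem~\ref{flat}. The sum $\sum_v\lam_{uv}\one\{\sigma_v=\sigma_u\}$, taken
over all of~$V$, has mean at most $(\Delta-\delta/4)/k$. By~(\ref{bdd}), applied conditionally
on~$\sigma_u$, the probability that some row sum of $M$ exceeds~$1$ is at most
$$
n\exp\bigl(-\delta^2/(16k^2p\Delta)\bigr)\le\tfrac12\exp(-p^{-1/2}).
$$
Every record has size greater than $\gamma/p=p^{-11/12}$. By Lemma~\ref{unlikely}, the
probability that some record fits is at most
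$$
\sum_{\gamma/p<s\le n}5\exp\Bigl(\tO(p^{3/5}s)-\frac{p^{2/5}s}{4\Delta^2}\Bigr)
\le5n\exp\Bigl(-\frac{p^{-31/60}}{8\Delta^2}\Bigr)\le\tfrac12\exp(-p^{-1/2}).
$$
Lemma~\ref{exists} completes the proof.

\section{Proof of Theorem~\ref{lower}}\label{first.moment}
We first extract a quadratic inequality from Lemma~\ref{row}, with $\delta=1$ and $z=0$.
Together with~(\ref{gibbs}), the Lemma gives
$$
2K(x)\ge\theta\beta|x-\pi|^2+\Delta(\theta-1-\log\theta).
$$
Put $J=\Delta\log(k/(k-1))=2\log k+O(1/k)$. The right-hand side is at least
$Jk|x-\pi|^2/(k-1)$. For $\theta=1$ this bound follows from $\log(k/(k-1))\le1/(k-1)$. For
$\theta=1-1/k$, multiply the second term by $k|x-\pi|^2/(k-1)$, which is at most~$1$. Another
appeal to~(\ref{gibbs}) shows that
\begin{equation}
\varphi(g)-\langle g,\pi\rangle\le\frac{(k-1)|g|^2}{2kJ}\qquad\text{for all }g\in\RR^k.
\label{subgauss}
\end{equation}

Now let $\lam=(d_k/d)W$, and let the $Y_{uv}$ be independent Poisson$(\lam_{uv})$, with no
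conditioning. Because $1-e^{-\lam_{uv}}\le w_{uv}$, we may suppose that the graph of positive
counts is contained in~$G(W)$. Write $Z$ for its number of proper $k$-colorings, and $N$ for
the total count, which is Poisson$(d_kn/2)$. For a uniformly distributed~$\sigma$,
$$
\PP\,Z\Bigl(\frac k{k-1}\Bigr)^N
=k^n\,\PP\exp\Bigl(-\sum\nolimits_{u<v}\lam_{uv}c^\sigma_{uv}\Bigr).
$$

Let $\lam^-$ be the negative part of $\lam$ in its spectral decomposition, and put
$Q=k\lam^-/(k-1)$ and $\phi_u=e_{\sigma_u}-\pi$. As
$c^\sigma_{uv}=k\langle\phi_u,\phi_v\rangle/(k-1)$, the last exponent is at most
$\frac12\sum_{u,v}Q_{uv}\langle\phi_u,\phi_v\rangle$. Let the $g_u$ be the rows of an
$n\times k$ matrix whose columns are independent $N(0,Q)$, independent of~$\sigma$.
By~(\ref{subgauss}),
\begin{align*}
\PP\exp\Bigl(\tfrac12\sum\nolimits_{u,v}Q_{uv}\langle\phi_u,\phi_v\rangle\Bigr)
&=\PP\exp\Bigl(\sum\nolimits_u\langle g_u,\phi_u\rangle\Bigr)\\
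&\le\PP\exp\Bigl(\frac{k-1}{2kJ}\sum\nolimits_u|g_u|^2\Bigr)=\det(I-\lam^-/J)^{-k/2}.
\end{align*}
The Gaussian integral converges because, by assumption, the eigenvalues of $\lam^-/J$ are at
most $d_k/(kJ)\le1-1/(3k)$. In that range $-\log(1-t)\le3kt$, so the logarithm of the last
expression is at most
$$
k^2\tr(\lam^-)\le k^2\sqrt{n\tr(\lam^2)}\le k^2n\sqrt{pd_k}\le n/k^2 .
$$

Put $N_0=d_kn/2-n/k$. Lemma~\ref{poisson}(ii) gives
$\PP\{N<N_0\}\le\exp(-n/(2k^2d_k))$. The expansion
$$
\tfrac12d_k\log\frac k{k-1}=\Bigl(1+\frac{1+o(1)}{12k^2}\Bigr)\log k
$$
and Markov's inequality give
$$
\PP\{Z\ge1,\ N\ge N_0\}\le\exp\Bigl(n\log k+\frac n{k^2}-N_0\log\frac k{k-1}\Bigr)
\le\exp(-n/k^2).
$$
Each of the two probabilities is at most $\exp(-n/k^4)$, which proves the Theorem.

\section{Proof of Lemma~\ref{row}}\label{delicate}
Write $x_*=1-t$ for the largest coordinate of~$x$, and note that $\beta=(2+o(1))\log k$. There
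are three ranges to consider.

Suppose first that $x_*\le0.2$, so that $\theta=1$. By convexity and~(\ref{phi.local}),
$$
\varphi\bigl(\beta(x-\pi)+z\bigr)\le\tfrac12\varphi\bigl(2\beta(x-\pi)\bigr)+\tfrac12\varphi(2z)
\le\frac{\beta^2e^{0.4\beta}}k|x-\pi|^2+\frac{2|z|^2}k .
$$
The coefficient of $|x-\pi|^2$ equals $k^{-0.2+o(1)}$, which is eventually less than $1/2$.
Pinsker's inequality finishes this case.

In the other two ranges we use only the fact that $z$ changes $\varphi$ by at most~$k^{-2}$.

Suppose next that $0.2<x_*\le0.9$. Again $\theta=1$. Convexity of the exponential gives
$e^{\beta x(j)}\le1+x(j)e^{\beta x_*}/x_*$, whence
$$
\varphi\bigl(\beta(x-\pi)\bigr)\le\log\bigl(1+5e^{\beta x_*}/k\bigr)
\le\bigl(\max(2x_*-1,0)+o(1)\bigr)\log k .
$$
From (\ref{K.lower}) we have $K(x)\ge x_*\log k-\log2$. The asserted inequality follows because
$x_*-\max(2x_*-1,0)\ge0.1$.

The range $t<0.1$ is the one that determines the constant in Theorem~\ref{upper}. Here
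$\theta=1-1/k$. Write $c=2+\delta/4$, so that $\Delta=d_k-c$, and put
$$
b=\theta\beta=\frac\Delta{k-1}=2\log k+\frac{\log k-c}{k-1}\ge2\log k .
$$
By convexity, the sum of $e^{bx(j)}$ over the $k-1$ smaller coordinates is at most
$k+e^{bt}=(1+o(1))k$. Also $e^{-bx_*}\le k^{2t-2}$. Factor out the largest term to get
\begin{align*}
\varphi\bigl(b(x-\pi)\bigr)&\le-\log k+b(1-1/k)-bt+(1+o(1))k^{2t-1}\\
&=\log k-\frac{\log k+c}k-bt+(1+o(1))k^{2t-1}.
\end{align*}
The price of the discount is
$$
\Delta(\theta-1-\log\theta)=\Delta\Bigl(\frac1{2k^2}+O(k^{-3})\Bigr)=\frac{\log k+o(1)}k .
$$
The left-hand side in the Lemma is therefore at most
$$
\log k-c/k-2t\log k+(1+o(1))k^{2t-1}.
$$
Inequality~(\ref{K.lower}) gives $K(x)\ge\log k-t+t\log(t/k)$. Put $y=kt$. The excess of $K(x)$
over the left-hand side, multiplied by~$k$, is at least
$$
c+y\log y-y-(1+o(1))k^{2t}=c-1+h(y-1)-(1+o(1))k^{2t}.
$$
If $y\le\sqrt k$ then $k^{2t}=1+o(1)$, and the expression is at least $c-2-o(1)>0$. If
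$y>\sqrt k$ then $h(y-1)\ge\sqrt k$ while $k^{2t}\le k^{0.2}$, and the expression is again
positive.

\begin{thebibliography}{99}

\bibitem{AC} D. Achlioptas and A. Coja-Oghlan (2008). Algorithmic barriers from phase
transitions. \emph{Proceedings of FOCS 2008}. arXiv:0803.2122.

\bibitem{AF} D. Achlioptas and E. Friedgut (1999). A sharp threshold for $k$-colorability.
\emph{Random Structures and Algorithms} 14, 63--70.

\bibitem{AN} D. Achlioptas and A. Naor (2005). The two possible values of the chromatic number
of a random graph. \emph{Annals of Mathematics} 162, 1335--1351.

\bibitem{AV} D. Achlioptas and F. Vorobyev (2026). The random $k$-SAT threshold.
arXiv:2612.21251.

\bibitem{BMNN} J. Banks, C. Moore, J. Neeman and P. Netrapalli (2016). Information-theoretic
thresholds for community detection in sparse networks. \emph{Proceedings of COLT 2016}.

\bibitem{BCE} V. Bapst, A. Coja-Oghlan and C. Efthymiou (2014). Planting colourings silently.
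arXiv:1411.0610.

\bibitem{BDLRT} R. Berkowitz, P. Devlin, C. Lee, H. Reichard and D. Townley (2018). Expected
chromatic number of random subgraphs. arXiv:1811.02018.

\bibitem{CV} A. Coja-Oghlan and D. Vilenchik (2013). Chasing the $k$-colorability threshold.
\emph{Proceedings of FOCS 2013}. arXiv:1304.1063.

\bibitem{DFRS} A. Dudek, A. Frieze, A. Ruci\'nski and M. \v Sileikis (2017). Embedding the
Erd\H os-R\'enyi hypergraph into the random regular hypergraph and Hamiltonicity.
\emph{Journal of Combinatorial Theory, Series B} 122, 719--740.

\bibitem{HPT} J. Hartigan, D. Pollard and S. Tatikonda (2011). Conditioned Poisson
distributions and the concentration of chromatic numbers. arXiv:1107.3818.

\bibitem{Hoffman} A. J. Hoffman (1970). On eigenvalues and colorings of graphs. In
\emph{Graph Theory and its Applications}, 79--91. Academic Press.

\bibitem{IK} M. Isaev and M. Kang (2023). On the chromatic number in the stochastic block
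model. \emph{Electronic Journal of Combinatorics} 30, Paper 2.56.

\bibitem{KV} J. H. Kim and V. H. Vu (2004). Sandwiching random graphs: universality between
random graph models. \emph{Advances in Mathematics} 188, 444--469.

\bibitem{KW} D. J. Kleitman and K. J. Winston (1982). On the number of graphs without
4-cycles. \emph{Discrete Mathematics} 41, 167--172.

\bibitem{MPST} A. Martinsson, K. Panagiotou, P. Su and M. Truji\'c (2020). The chromatic number
of dense random block graphs. Preprint.

\bibitem{McD} C. McDiarmid (1989). On the method of bounded differences. In \emph{Surveys in
Combinatorics}, 148--188. Cambridge University Press.

\bibitem{Molloy} M. Molloy (2019). The list chromatic number of graphs with small clique
number. \emph{Journal of Combinatorial Theory, Series B} 134, 264--284.

\bibitem{NP} J. Nir and X. P\'erez-Gim\'enez (2021). The chromatic number of random lifts of
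complete graphs. Preprint.

\end{thebibliography}

\end{document}
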